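# Queue-length thresholds are optimal within a constant factor in the M/M/1 queue with heterogeneous customers

Claude

*Autonomous unpublished manuscript*

We study Naor's observable queue in steady state when customers differ in both their valuations and their waiting costs. Arrivals are Poisson, all customers share one exponential service distribution, and admitted customers stay until served. With identical customers a single admission threshold is optimal, and Borgs et al. [5] found it in closed form. With heterogeneous waiting costs the firm must also schedule, and its state has one dimension for each customer type. We prove that one dimension suffices for admission, up to an absolute constant. Given finitely many types and any policy, thresholds on the total queue length, combined with randomized preemptive priorities, give every type the same admission probability and at most twice its mean response time plus three mean service times. The resulting factor of five holds at every load and cannot be replaced by any number below two. The proof gives an explicit polymatroid description, accurate to the same factor, of the mean delays achievable by admission control and scheduling together. We apply it to welfare, pricing and large-valuation asymptotics, and extend the delay bound to multiple servers.

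*Key words*: Queues, admission threshold, achievable region, priority, pricing, heterogeneous waiting costs

## 1. Introduction

A firm sells a service to randomly arriving customers who dislike waiting. It can see its queue and must decide whom to admit. In the model of Naor [15] and Chen and Frank [7], every customer has the same valuation $V$ and the same waiting cost $c$, and the firm should admit customers until the queue reaches a threshold. Borgs, Chayes, Doroudi, Harchol-Balter and Xu [5] expressed this threshold through the Lambert W function and determined how it scales with $V$. They closed by asking about heterogeneous customers, and singled out heterogeneous waiting costs as needing new techniques.

The difficulty is that the order of service now matters. The firm would like to serve impatient customers first and keep patient ones in reserve against idleness. The value of admitting a customer then depends on who is waiting, so the dynamic program has one dimension per type. Structural results are known for two types, and asymptotic solutions for a fixed number of types in heavy traffic. These do not say how much is lost, in a given system with many types, by continuing to use Naor's rule.

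Our main result is that only a constant factor in delay is lost, for all types at once. Suppose that there are finitely many types with a common exponential service rate $\mu$, and that admitted customers are never removed. Take any steady-state policy, under which type $i$ has mean response time $W_i$. Then there is a policy that admits each type equally often, using only type-dependent thresholds on the *total* queue length and a randomly chosen preemptive priority order, whose response times satisfy

$$W_i'\le 2W_i+3/\mu\le 5W_i\qquad\text{for every type } i. \tag{1.1}$$

The constants do not depend on the number of types, their arrival rates or the load. The thresholds come from a scalar recursion, and the same recursion describes the whole achievable performance region to within these constants.

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 lists the results. Section 5 proves (1.1). Section 6 applies it to welfare, prices and large valuations, and Section 7 treats multiple servers.

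## 2. Literature Review

### 2.1. Unobservable queues

When admission ignores the state, each type enters as a Poisson stream. Coffman and Mitrani [8] characterized the mean delays that scheduling can then achieve, and Shanthikumar and Yao [20] developed the polymatroid structure of this region. Priority pricing under state-independent admission has been studied by Mendelson and Whang [12] for welfare and by Afèche [1] for revenue. Our description extends the Coffman–Mitrani region, approximately, to state-dependent admission.

### 2.2. Observable queues

For several types without scheduling, Miller [13] and Feinberg and Yang [9] prove the optimality of threshold, or trunk reservation, policies. Our Lemmas 1 and 2, applied to the set of all types, are a form of this classical fact.

The closest work is that of Che and Choi [6]. They find the exact revenue-maximizing mechanism for private valuations and a *common* waiting cost, allowing the firm to remove waiting customers. They use balance inequalities for nested sets of types, in the spirit of Border's theorem [4]. Our lower bound uses the same idea. The main new step here is the upper bound, which shows that a single admission rule nearly meets the lower bound for whichever set of types is given priority.

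Kim and Randhawa [11] showed that dynamic pricing loses roughly the cube root of the market size. Qu and Varma [17] proved matching bounds of that order and identified a logarithmic regime, measuring congestion by the total queue length. Section 6.3 shows how such rates change when waiting costs differ and the firm can schedule.

### 2.3. Joint admission control and scheduling

Kim and Van Oyen [10] and Righter [18] obtain structural results for particular multiclass models. Plambeck, Kumar and Harrison [16], Ata and Olsen [2], and Atar and Shifrin [3] give asymptotically optimal policies for a fixed number of classes. Rejecting according to the total workload is a familiar feature of this heavy-traffic theory. We are not aware of an earlier delay guarantee that is uniform in the load and in the number of types.

## 3. The Model

### 3.1. The queueing model

Customers have types $\theta$ in a measurable space $\Theta$ and arrive as a Poisson process with finite intensity measure $\lambda(d\theta)$. Service requirements are unobserved, independent and exponential, with the same rate for all types. Until Section 7 there is one server. We choose the time unit so that $\mu=1$. The load $\rho=\lambda(\Theta)$ may exceed one.

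### 3.2. Customers

A customer of type $\theta$ receives $V(\theta)$ from service and pays $c(\theta)$ per unit of time in the system. Both functions are bounded and nonnegative. We write $S_z=\{\theta:c(\theta)>z\}$. Types are visible to the firm, except where we discuss prices.

### 3.3. The firm

A *policy* admits or rejects each customer on arrival and allocates the server among those present. It may preempt, idle, randomize and use the entire past. It may not anticipate the future or remove an admitted customer. We consider policies in steady state with a finite mean number of customers.

Let $q(\theta)$ be the probability that type $\theta$ is admitted. For a set $S$ of types, let $N_S$ be the number of its customers in the system, and put

$$N=N_\Theta,\qquad x(S)=\int_S q\,d\lambda,\qquad L(S)=\mathbb E N_S .$$

With finitely many types we write $\lambda_i,q_i,x_i,L_i$. By Little's law, the mean response time of a type with $x_i>0$ is $W_i=L_i/x_i$.

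The total waiting cost per unit time is $\int_0^\infty L(S_z)\,dz$. If waiting were free, welfare would be bounded only by capacity, that is, by $B=\max\{\int Vq\,d\lambda: 0\le q\le1,\ x(\Theta)\le1\}$. The *loss* of a policy is $B$ minus its welfare:

$$\text{loss}=\Big(B-\int Vq\,d\lambda\Big)+\int_0^\infty L(S_z)\,dz. \tag{3.1}$$

We compare losses because, when valuations are large, even poor policies collect nearly all of $B$.

### 3.4. Threshold policies and the function $f_q$

A *threshold policy* assigns each type a number $k(\theta)\in[0,\infty]$. An arrival who finds $n$ customers in total is admitted with probability $\min\{1,(k(\theta)-n)^+\}$. The server works whenever anyone is present. Thus $N$ is a birth–death chain whose law does not depend on the service order. We write $\pi_n=\mathbb P(N=n)$ and $T_n=\mathbb P(N\ge n)$.

Call $q$ *feasible* if $x(\Theta)<1$. For a set $S$ of types, define

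$$A_S(t)=\int_S\big(t-1+q(\theta)\big)^+\lambda(d\theta),\qquad f_q(S)=\sum_{n\ge1}A_S^{\,n}(1), \tag{3.2}$$

where $A_S^n$ is the $n$-th iterate. The map $A_S$ is convex and nondecreasing, with $A_S(0)=0$ and $A_S(1)=x(S)$. Hence $A_S(t)\le x(S)t$ on $[0,1]$, and $x(S)\le f_q(S)<\infty$ for feasible $q$.

By induction on $n$, the function $f_q(S)$ is convex and nondecreasing in $q$. It is also supermodular in $S$, because nonnegative nondecreasing supermodular functions are closed under sums, products and nonnegative nondecreasing convex transformations. When $q\equiv1$ and $\rho<1$, it equals $\lambda(S)/(1-\lambda(S))$, the set function of Coffman and Mitrani.

## 4. Summary of results

- Every policy satisfies $L(S)\ge f_q(S)$ for all $S$. The threshold policy with the same $q$ satisfies $L(S)\le 2f_q(S)+3x(S)$ whenever $S$ has preemptive priority (Lemma 1 and Theorem 1).

- With finitely many types, the inequalities $L(S)\ge f_q(S)$ describe the achievable region within a factor of five, and (1.1) holds (Theorem 2). No factor below two is possible in (1.1) (Proposition 1).

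- For any type distribution, a convex program gives the optimal loss within a factor of five (Theorem 3).

- Prices attain this factor with private types and an observable queue length in two settings: welfare, with finitely many types and positive waiting costs (Theorem 4), and revenue, with a common valuation and a regular distribution of waiting costs (Theorem 5).

- For waiting costs independent of valuations, and valuations that are identical or smoothly distributed, we determine the growth of the optimal loss in three congested regimes (Theorem 6). For example, with identical valuations in overload, the loss stays bounded exactly when $\int_0^1\log F(z)\,dz>-\infty$, where $F$ is the distribution function of $c\in[0,1]$.

- With $s$ servers and nonpreemptive priorities, response times are within a factor of $3+3/s$ (Theorem 7).

## 5. The Analysis

### 5.1. A lower bound for all policies

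LEMMA 1. *Under any policy, $q$ is feasible and $\mathbb P(N_S\ge n)\ge A_S^n(1)$ for all $S$ and $n$. In particular, $L(S)\ge f_q(S)$.*

*Proof.* Poisson arrivals see time averages, so an arrival of type $\theta$ finds $N_S\ge n$ with probability $\mathbb P(N_S\ge n)$. She is rejected with probability $1-q(\theta)$. Hence customers of $S$ are admitted while $N_S\ge n$ at a rate of at least $A_S(\mathbb P(N_S\ge n))$.

In steady state this equals the rate at which they depart while $N_S\ge n+1$, which is at most $\mathbb P(N_S\ge n+1)$. The tail bound follows by induction, and summing it bounds $L(S)$. If $x(\Theta)\ge1$, the bound would force $L(\Theta)=\infty$. □

LEMMA 2. *Every feasible $q$ is realized by a threshold policy. Any threshold policy with admission probabilities $q$ admits customers of $S$ while $N\ge n$ at rate $A_S(T_n)$, and satisfies*

$$T_0=1,\qquad T_{n+1}=A_\Theta(T_n). \tag{5.1}$$

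*In particular, $L(\Theta)=f_q(\Theta)$.*

*Proof.* For a given type under a threshold policy, one of the events "rejected" and "$N\ge n$" contains the other. So the probability of being admitted with $N\ge n$ is exactly $(T_n-1+q(\theta))^+$. Integrating gives the stated rate, and balancing admissions against departures gives (5.1).

Conversely, given a feasible $q$, define $T_n$ by (5.1). This sequence decreases to zero, strictly so while it is positive. In each state $n$ with $T_n>0$, admit type $\theta$ with probability equal to the fraction of $[T_{n+1},T_n]$ lying above $1-q(\theta)$. This is a threshold policy. If $\eta_n$ is its total admission rate in state $n$, then

$$(T_n-T_{n+1})\eta_n=A_\Theta(T_n)-A_\Theta(T_{n+1})=T_{n+1}-T_{n+2}.$$

Thus $\pi_n=T_n-T_{n+1}$ is its stationary law, and type $\theta$ is admitted with probability $q(\theta)$. □

The proof shows that $q$ determines the admission rule in every state that is visited. We therefore speak of *the* threshold policy for $q$.

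### 5.2. The excursion technique

Fix a feasible $q$, its threshold policy, and a set $S$ that has preemptive priority over its complement. Call the customers of $S$ *high* and the others *low*. Let $Y=N_S$ and $M=N-Y$. Let $\alpha_n$ and $\beta_n$ be the admission rates of high and low customers when $N=n$. Both sequences are nonincreasing.

Throughout, $n$ ranges over states with $\pi_n>0$. Put

$$a_n=\mathbb E[\alpha_N\mid N\ge n],\qquad b_n=\mathbb E[\beta_N\mid N\ge n],\qquad h_n=\pi_n/T_n .$$

By Lemma 2,

$$a_n=A_S(T_n)/T_n\le x(S),\qquad a_n+b_n+h_n=1. \tag{5.2}$$

Picture the customers in a stack with the low ones at the bottom. For $n\ge1$ let

$$u_n=\mathbb P(M<n\le N),\qquad \zeta_n=\mathbb P(N=n,\ Y>0).$$

Then $u_n$ is the probability that position $n$ holds a high customer. Consequently

$$\sum_{n\ge1}u_n=L(S),\qquad \sum_{n\ge1}\zeta_n=\mathbb P(Y>0)=x(S). \tag{5.3}$$

The next lemma bounds $u_n$ using only the birth–death chain $N$.

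LEMMA 3. *For $n\ge1$ we have $h_nu_n\le\zeta_n\le\pi_n$ and $b_nu_n\le\pi_n$.*

*Proof.* An *$n$-excursion* is a maximal time interval on which $N\ge n$. These occur at rate $\pi_n$. Let $D_n$ be the value of $Y$ at the start of a typical $n$-excursion. Let $K_n$ be the number of low admissions during it, not counting the admission that starts it. Since admission rates depend only on $N$, the variables $K_n$ and $D_n$ are independent. Let $Y_n$ have the stationary law of $Y$ given $N=n$.

*Step 1: a recursion in the level.* The excursion starts with $M=n-D_n$. While $M<n\le N$, a high customer is present, so no low customer leaves. Once $M$ reaches $n$, it stays at least $n$ until the excursion ends, because a low customer leaves only when $M=N$.

It follows that exactly $\min(K_n,D_n)$ low admissions in the excursion find $M<n$. Hence

$$\mathbb E[\beta_N;\,M<n\le N]=\pi_n\,\mathbb E\min(K_n,D_n). \tag{5.4}$$

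It also follows that $Y=(D_n-K_n)^+$ just before the excursion ends.

The rates at which $N$ moves up and down do not depend on $Y$. So $Y$ has the law of $Y_{n-1}$ just before an $n$-excursion starts, and the law of $Y_n$ just before it ends. Writing $\le_{st}$ for the usual stochastic order, we obtain

$$D_n\le_{st}Y_{n-1}+1,\qquad Y_n\overset{d}{=}(D_n-K_n)^+. \tag{5.5}$$

*Step 2: $K_{n+1}\le_{st}K_n$.* An $n$-excursion spends a total time $E$ at level $n$ that is exponential with mean one. Given $E$, its numbers of high and low admissions at that level are independent Poisson variables with means $\alpha_nE$ and $\beta_nE$. Each of these admissions starts an independent $(n+1)$-excursion.

The excursion is therefore a random tree in which a node at depth $d$ has high and low children with parameters $\alpha_{n+d}$ and $\beta_{n+d}$. The variable $K_n$ counts the low nodes other than the root.

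Independently retain each high child of a node at depth $d$ with probability $\alpha_{n+d+1}/\alpha_{n+d}$, and each low child with probability $\beta_{n+d+1}/\beta_{n+d}$. Delete the other children with their descendants. What remains is distributed as the tree of an $(n+1)$-excursion, which proves the claim.

*Step 3: the expectation on the right of (5.4) is at most one.* Take independent copies of $K_1,K_2,\ldots$ and set

$$Z_0=0,\qquad Z_n=(Z_{n-1}+1-K_n)^+ .$$

By (5.5) and induction, $Y_n\le_{st}Z_n$ and $D_n\le_{st}Z_{n-1}+1$. Also $Z_0\le Z_1$, so Step 2 and induction give $Z_{n-1}\le_{st}Z_n$. This is the monotonicity argument of Loynes [19], with the level in place of time. Therefore

$$\mathbb E\min(K_n,D_n)\le\mathbb E\min(K_n,Z_{n-1}+1)=1+\mathbb EZ_{n-1}-\mathbb EZ_n\le1. \tag{5.6}$$

*Step 4: conclusion.* By (5.5), $j-Y_j$ is stochastically nondecreasing in $j$. So, for fixed $n$, the probabilities $p_j=\mathbb P(M<n\mid N=j)$ are nonincreasing in $j$. This gives

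$$u_n=\sum_{j\ge n}\pi_jp_j\le T_np_n=\zeta_n/h_n .$$

Since $\beta_j$ is also nonincreasing, Chebyshev's association inequality for the law of $N$ given $N\ge n$ gives

$$b_nu_n\le\sum_{j\ge n}\pi_j\beta_jp_j=\mathbb E[\beta_N;\,M<n\le N].$$

The right side is at most $\pi_n$ by (5.4) and (5.6). □

Adding the two bounds of the lemma and using (5.2), we record that

$$u_n\le\frac{2\pi_n}{1-x(S)}. \tag{5.7}$$

### 5.3. The achievable region

THEOREM 1. *Let $q$ be feasible. Under its threshold policy, any set $S$ with preemptive priority over its complement satisfies*

$$f_q(S)\le L(S)\le 2f_q(S)+3x(S)\le5f_q(S).$$

*Proof.* Only the middle inequality remains to be proved. Write $A=A_S$, $x=x(S)$, $f=f_q(S)$ and $r_n=a_n/(1-a_n)$.

The function $\Phi(t)=\sum_{j\ge1}A^j(t)$ is convex and nonnegative on $[0,1]$. It satisfies $\Phi(1)=f$ and $\Phi(t)-\Phi(A(t))=A(t)$. Its chord over $[A(T_n),T_n]$ thus has slope $r_n$. Since $A(T_n)\le T_{n+1}<T_n$, its chord over $[T_{n+1},T_n]$ has slope at least $r_n$. Summing over these intervals gives

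$$\sum_{n\ge0}\pi_nr_n\le f. \tag{5.8}$$

By (5.2) and Lemma 3,

$$u_n=(h_n+b_n)\,u_n\,(1+r_n)\le\zeta_n+\pi_n+2\pi_nr_n .$$

Now (5.3) and (5.8) give $L(S)\le x+1+2f$. This proves the theorem when $x\ge1/2$.

Suppose that $x<1/2$. Balancing transitions of $Y$ gives $\mathbb P(Y=j+1)=\mathbb E[\alpha_N;Y=j]$. Multiplying by $j+1$ and summing yields $L(S)=x+\mathbb E[\alpha_NY]$. Since $\alpha_n$ is nonincreasing, (5.7) gives

$$\mathbb E[\alpha_NY]=\sum_{n\ge1}\mathbb E[\alpha_N;\,M<n\le N]\le\sum_{n\ge1}\alpha_nu_n\le\frac{2x}{1-x}\le4x .$$

Hence $L(S)\le5x\le2f+3x$. □

The admission rule in Theorem 1 does not depend on $S$. This lets us pass from sets to individual types. For $\Theta=\{1,\ldots,m\}$, define the contra-polymatroid

$$\mathcal P(q)=\Big\{L\in\mathbb R^m:\ \sum_{i\in S}L_i\ge f_q(S)\text{ for all }S\subseteq\Theta\Big\}.$$

THEOREM 2. *Suppose that there are finitely many types and that $q$ is feasible. The mean queue lengths of every policy with admission probabilities $q$ lie in $\mathcal P(q)$. Conversely, for every $L\in\mathcal P(q)$, the threshold policy for $q$, with a suitable random preemptive priority order drawn at the start of each busy period, has mean queue lengths*

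$$L_i'\le2L_i+3x_i\le5L_i\qquad\text{for all } i.$$

*In particular, (1.1) holds.*

*Proof.* The first statement is Lemma 1. For the converse, let $\mathcal C$ be the convex hull of the mean queue length vectors of the $m!$ priority orders. The law of a busy cycle's length does not depend on the order. So, by the renewal–reward theorem, every point of $\mathcal C$ is attained by drawing an order independently for each busy period.

Put $y_i=2L_i+3x_i$, and suppose that no point of $\mathcal C$ is coordinatewise at most $y$. By separation, there is a vector $w\ge0$ with $w\cdot y<w\cdot L'$ for all $L'\in\mathcal C$. Let $L'$ correspond to an order that gives priority to larger $w_i$. Every set $\{i:w_i>z\}$ then has priority over its complement, and Theorem 1 gives

$$w\cdot L'=\int_0^\infty\sum_{i:\,w_i>z}L_i'\,dz\le\int_0^\infty\sum_{i:\,w_i>z}y_i\,dz=w\cdot y,$$

a contradiction. Finally, $L_i\ge f_q(\{i\})\ge x_i$, and dividing by $x_i$ gives (1.1). □

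PROPOSITION 1. *Even with two types, the bound $W_i'\le5W_i$ for the threshold policy fails if $5$ is replaced by a number below $2$.*

*Proof.* Let type 1 have rate $\varepsilon^{-4}$ and threshold $1+\varepsilon^3$. Let type 2 have rate $\varepsilon^2$ and threshold $\infty$. As $\varepsilon\to0$, we have $\pi_2\to1$, $\pi_1\sim\varepsilon$ and $\pi_0\sim\varepsilon^5$. Hence $q_1\sim\varepsilon^4$ and $x_1\to1$.

The best service order for type 1 gives it priority, so take $S=\{1\}$. For $n=1,2$, an $n$-excursion is started by type 1 with probability tending to one, and $\mathbb EK_n\le\varepsilon^2/\pi_n\to0$. By Step 1 of Lemma 3, $\mathbb P(Y_2=2)\to1$. Thus $W_1'\ge2-o(1)$.

Now consider another policy. It admits all of type 2 and gives type 1 priority. It admits type 1 only when no type 1 customer is present, and then with probability $q_1/(1-x_1)$. This is at most one for small $\varepsilon$, since $1-x_1>\varepsilon^2$.

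Type 1 then forms an M/M/1/1 queue with throughput $x_1$ and $W_1=1$. Type 2 is stable with finite mean, since its Markov-modulated server has average rate $1-x_1>\varepsilon^2$. The two policies have the same admission probabilities. □

## 6. Results: Welfare, prices and the asymptotic loss

### 6.1. A convex program for the thresholds

For feasible $q$, define the convex function

$$\Lambda(q)=B-\int Vq\,d\lambda+\int_0^\infty f_q(S_z)\,dz .$$

THEOREM 3. *For any type space, every policy with admission probabilities $q$ has loss at least $\Lambda(q)$. The threshold policy for $q$, with preemptive priority to higher waiting costs, has loss at most*

$$\min\{5\Lambda(q),\ 2\Lambda(q)+3\sup c\}.$$

*If $c$ is constant, its loss equals $\Lambda(q)$.*

*Proof.* Each $S_z$ has priority over its complement. Apply Lemma 1 and Theorem 1 inside (3.1). The first term of (3.1) is nonnegative, and $\int_0^\infty x(S_z)\,dz=\int cq\,d\lambda\le\sup c$. If $c$ is constant, each $S_z$ is empty or equal to $\Theta$, and Lemma 2 gives equality. □

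With one type, minimizing $\Lambda$ is the problem solved in [5]. Now take $m$ types with positive waiting costs, and put $\bar n=\lceil V_{\max}/c_{\min}\rceil$. Formula (3.2) makes $\Lambda$ lower semicontinuous on $[0,1]^m$ and infinite at infeasible $q$, so a minimizer exists.

*The thresholds of a minimizer are at most $\bar n$.* To see this, suppose that type $i$ is admitted with positive probability in states $0,\ldots,k-1$, so that $T_{k-1}>1-q_i$. Lower $q_i$ by a small $\varepsilon$. By (5.1), each of $T_1,\ldots,T_k$ falls by at least $\lambda_i\varepsilon$, and no term of any $f_q(S)$ rises. So $\Lambda$ changes by at most $\lambda_i\varepsilon(V_i-kc_{\min})$, which forces $k\le V_i/c_{\min}$.

We may therefore require the $(\bar n+1)$-st iterates in (3.2) to vanish. Writing each positive part as two linear inequalities turns the minimization into a linear program with $O(m^2(\bar n+1))$ variables and constraints. The exact dynamic program with a buffer of size $\bar n$ has $\binom{\bar n+m}{m}$ states.

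### 6.2. Prices for private types

Suppose now that types are private and that each arrival sees the queue length. A *posted menu* offers finitely many preemptive priority grades, with first come first served order within a grade. The price $p(n,j)$ of grade $j$ depends only on the queue length $n$. Prices may have either sign, and entry may be closed at some queue lengths. In an *equilibrium*, each arrival chooses a grade or balks so as to maximize her expected payoff given $n$, in the steady state generated by everyone's choices.

THEOREM 4. *Suppose that there are finitely many private types $(V_i,c_i)$, with all $c_i>0$. Some posted menu has an equilibrium whose loss is at most five times that of any policy that observes the types.*

*Proof.* Use $m$ grades and close entry at $\bar n$. A *rule* $\sigma$ gives, for each $n<\bar n$ and type $i$, a distribution $\sigma(\cdot\mid n,i)$ on $\{0,1,\ldots,m\}$, where $0$ means balking.

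The state $\xi$ lists the types and grades present, in service order. There are finitely many states, and the empty state is accessible from each. So the stationary law $\pi^\sigma$ and the welfare $\mathcal W(\sigma)$ are continuous in $\sigma$. Let $\sigma^*$ maximize $\mathcal W$. The threshold policy of a minimizer of $\Lambda$ is a rule, so by Theorem 3 the loss of $\sigma^*$ is at most $5\min\Lambda$. It remains to price $\sigma^*$.

Let $\psi$ solve the Poisson equation of $\sigma^*$, so that it is the relative value function. Write $\xi\oplus(i,j)$ for the state after type $i$ joins grade $j$. Put

$$Q(\xi,i,j)=V_i+\psi(\xi\oplus(i,j))-\psi(\xi),\qquad Q(\xi,i,0)=0 .$$

Averaging the Poisson equation against $\pi^\sigma$ gives

$$\mathcal W(\sigma)-\mathcal W(\sigma^*)=\sum_{|\xi|<\bar n}\pi^\sigma(\xi)\sum_{i,j}\lambda_i\,(\sigma-\sigma^*)(j\mid|\xi|,i)\,Q(\xi,i,j).$$

Move probability $\varepsilon$ from one choice to another at a single pair $(n,i)$, divide by $\varepsilon$, and let $\varepsilon\to0$. Optimality implies that, at every visited $n$, the rule $\sigma^*$ uses only choices that maximize $\mathbb E[Q(\xi,i,j)\mid N=n]$.

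Let $\tau(\xi,j)$ be the expected response time of a customer who joins grade $j$ in state $\xi$. After she joins, her type affects only her own waiting cost. Hence $\psi(\xi\oplus(i,j))+c_i\tau(\xi,j)$ does not depend on $i$, and neither does

$$p(n,j)=\mathbb E\big[\psi(\xi)-\psi(\xi\oplus(i,j))-c_i\tau(\xi,j)\,\big|\,N=n\big].$$

At these prices her expected payoff from choice $j$ is exactly $\mathbb E[Q(\xi,i,j)\mid N=n]$. Closing entry at the unvisited queue lengths makes $\sigma^*$ an equilibrium. □

We next consider revenue, with a common valuation $V$ and a private waiting cost. Let $c$ have a distribution function $F$ with a density that is positive on the interior of its support $[\underline c,\bar c]$. Call $F$ *regular* if the virtual cost $J(c)=c+F(c)/F'(c)$ is bounded and nondecreasing.

A *mechanism* is a policy acting on reported costs, together with payments that make truthful reporting optimal and participation worthwhile. We require this only on average over the state, so mechanisms that hide the queue are included. The *revenue loss* is $B$ minus the revenue rate. Let $\Lambda_J$ denote $\Lambda$ with $c$ replaced by $J(c)$.

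THEOREM 5. *Suppose that $V$ is common and $F$ is regular. Every mechanism with admission probabilities $q$ has revenue loss at least $\Lambda_J(q)$. There is a threshold mechanism, with priority to higher reported costs, whose revenue loss is at most $5\Lambda_J(q)$. In this mechanism, truthful reporting and participation are optimal at every observed queue length.*

*Proof.* The first part is Myerson's argument [14]. Let $\omega(c)$ be the expected time in the system after a report of $c$, counting rejection as zero. Incentive compatibility and participation give type $c$ a payoff of at least $\int_c^{\bar c}\omega$. By Fubini's theorem, revenue is at most

$$\rho\,\mathbb E\big[Vq(c)-J(c)\omega(c)\big]. \tag{6.1}$$

By Little's law, this is the welfare of the policy when waiting costs are $J(c)$. Theorem 3 gives the lower bound.

Now replace $q$ by the nonincreasing function with the same distribution under $F$. Total throughput is unchanged. Each set $S=\{J>z\}$ is an upper interval of costs, and the rearrangement places the smallest values of $q$ there. So $A_S$ does not increase, and neither does $\Lambda_J$. Use the threshold policy for the rearranged $q$, with priority to higher reports.

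Let $q_n(c)$ and $\omega_n(c)$ be the admission probability and expected time in the system after a report of $c$ at queue length $n$. By the construction in Lemma 2, $q_n$ is nonincreasing. Once a customer is admitted, her report affects neither $N$ nor later admissions, and a higher report can only bring her departure forward. So $\omega_n$ is nonincreasing as well. Charge the expected payment

$$Vq_n(c)-c\,\omega_n(c)-\int_c^{\bar c}\omega_n .$$

A customer with cost $c$ who reports $c'$ obtains $(c'-c)\omega_n(c')+\int_{c'}^{\bar c}\omega_n$. By monotonicity this is at most $\int_c^{\bar c}\omega_n$, her truthful payoff, which is nonnegative. Revenue now equals (6.1) for the new policy, and Theorem 3 completes the proof. □

### 6.3. Asymptotic analysis

Let valuations be $V=\nu v$, where $\nu\ge2$ is a scale parameter. Let $c$ be independent of $v$, with an arbitrary distribution function $F$ on $[0,1]$. Write $\mathcal L(\nu)$ for the infimum of the loss over all policies, and set

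$$I(\delta)=\int_0^1\frac{dz}{\delta+F(z)} .$$

If $\rho<1$, admitting everyone keeps the loss bounded. We therefore take $\rho\ge1$. The constants implicit in $O(\cdot)$ and $\asymp$ depend only on $\rho$ and the law of $v$, and not on $\nu$ or $F$.

THEOREM 6. *Under these assumptions:*

*(a) If $v\equiv1$ and $\rho=1$, then $1+\mathcal L(\nu)\asymp\inf_{0<\delta\le1}\{\nu\delta+I(\delta)\}$.*

*(b) If $v\equiv1$ and $\rho>1$, then*

$$\mathcal L(\nu)=\int_0^1\log_\rho\frac1{F(z)+1/\nu}\,dz+O(1).$$

*(c) If $v$ has a density on $[0,1]$ that is bounded above and away from zero, and $\rho>1$, then $1+\mathcal L(\nu)\asymp\inf_{0<\delta\le1}\{\nu\delta^2+I(\delta)\}$.*

*Proof.* Call the first term of (3.1) the *value loss*. We begin with two observations.

First, if $A_S(t)\ge t-\gamma$ on $[0,1]$, then

$$f_q(S)\ge\sum_{n\ge1}(1-n\gamma)^+\ge\frac1{2\gamma}-1. \tag{6.2}$$

Second, suppose that thresholds do not depend on $c$ and that priority goes to higher $c$. Then $x(S_z)\le1-F(z)$, so (5.7) gives $L(S_z)\le\min\{\mathbb EN,2/F(z)\}$. If $\mathbb EN=O(1/\delta)$, the waiting cost is therefore $O(I(\delta))$. Since $I(\delta)\ge1/2$ for $\delta\le1$, additive constants can be absorbed into this bound.

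(a) For any policy, let $\delta=1-x(\Theta)$, which is its rejection rate. The value loss is $\nu\delta$, and $A_{S_z}(t)\ge(1-F(z))t-\delta$. Lemma 1 and (6.2), with $\gamma=F(z)+\delta$, give the lower bound.

Conversely, the common threshold $\lfloor1/\delta\rfloor$ has value loss at most $\nu\delta$ and $\mathbb EN\le1/\delta$.

(b) Let $\delta=1-x(\Theta)$, so that the value loss is again $\nu\delta$. Put $\gamma=\delta+\rho F(z)$. The map $A_{S_z}$ is $\rho$-Lipschitz, and $A_{S_z}(1)\ge1-\gamma$. By induction,

$$1-A_{S_z}^n(1)\le\gamma\,\frac{\rho^n-1}{\rho-1}.$$

Summing over $n\le\log_\rho(1/\gamma)$ gives $f_q(S_z)\ge\log_\rho(1/\gamma)-O(1)$. Moreover, $\gamma\le\rho(1+\nu\delta)(F(z)+1/\nu)$. The lower bound follows because $\nu\delta-\log_\rho(1+\nu\delta)$ is bounded below.

Conversely, use the common threshold $k=\lceil\log_\rho\nu\rceil$. The value loss is $\nu\pi_0\le1$. For $S=S_z$ and $n<k$, we have $b_n=F(z)T_{n+1}/T_n\ge F(z)\pi_k$. Lemma 3 then gives $u_n\le\min\{1,\rho^{\,n-k}/F(z)\}$, which also holds trivially at $n=k$. Hence

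$$L(S_z)\le\min\Big\{k,\ \log_\rho\frac1{F(z)}+O(1)\Big\}\le\log_\rho\frac1{F(z)+1/\nu}+O(1).$$

(c) Define $v^*$ by $\rho\,\mathbb P(v>v^*)=1$. For any policy, put $e=|q-\mathbf 1\{v>v^*\}|$ and $\delta=\mathbb Ee\in(0,1]$. The value loss equals

$$\nu\rho\,\mathbb E\big[|v-v^*|\,e\big]+\nu v^*\big(1-x(\Theta)\big).$$

If $d$ is an upper bound on the density, the expectation is at least $\int_0^\infty(\delta-2dy)^+\,\mathrm dy=\delta^2/(4d)$. Restricting the integral in (3.2) to $v>v^*$ gives $A_{S_z}(t)\ge(1-F(z))t-\rho\delta$. Now (6.2) yields the lower bound.

For the upper bound we use a quadratic profile near the empty state, as do Qu and Varma [17]. Fix an integer $n_0\ge1$ with $(1+1/n_0)^2\le\rho$. In state $n$, admit the highest valuations at total rate

$$\eta_n=\Big(1+\frac1{n+n_0}\Big)^2\exp(-\delta).$$

These rates decrease, so this is a threshold policy, with $\pi_n\propto(n+n_0)^2\exp(-\delta n)$. The normalizing sum has order $\delta^{-3}$. Since $|\eta_n-1|=O(\delta+1/(n+n_0))$, we obtain

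$$\pi_0=O(\delta^3),\qquad \mathbb EN=O(1/\delta),\qquad \mathbb E(\eta_N-1)^2=O(\delta^2).$$

Let $R(\eta)$ be the rate at which $v$ is collected when the highest valuations are admitted at rate $\eta$. Then $R'(1)=v^*$, and $R'$ is Lipschitz because the density is bounded below. Using $\mathbb E(1-\eta_N)=\pi_0$, the value loss is

$$\nu\,\mathbb E\big[R(1)-R(\eta_N)\big]\le\nu v^*\pi_0+O(\nu\delta^2)=O(\nu\delta^2).$$

The second observation bounds the waiting cost. □

Table 1 evaluates these formulas. Its last column recovers the known orders for a common waiting cost [5, 17].

| Regime | $F(z)=z^\kappa,\ \kappa<1$ | $F(z)=z$ | $F(z)=z^\kappa,\ \kappa>1$ | $c\equiv1$ |
|---|---|---|---|---|
| (a) identical $V$, $\rho=1$ | $1$ | $\log\nu$ | $\nu^{(\kappa-1)/(2\kappa-1)}$ | $\nu^{1/2}$ |
| (b) identical $V$, $\rho>1$ | $1$ | $1$ | $1$ | $\log\nu$ |
| (c) dispersed $V$, $\rho>1$ | $1$ | $\log\nu$ | $\nu^{(\kappa-1)/(3\kappa-1)}$ | $\nu^{1/3}$ |

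Table 1. Order of $1+\mathcal L(\nu)$ as $\nu\to\infty$.

The policies in (a) and (b) use a single threshold, so the payments of Theorem 5 implement them. For regular $F$, these two parts therefore also describe the optimal revenue loss, with the law of $J(c)$, rescaled to $[0,1]$, in place of $F$.

Both thresholds and priorities are needed for a constant-factor guarantee. In regime (b) with $c\equiv1$, state-independent admission loses at least $\nu\delta+(1-\delta)/\delta\ge2\sqrt\nu-1$, while the optimum is logarithmic.

In regime (a) with uniform $c$, Lemma 1 gives $\mathbb P(N\ge\lfloor1/(4\delta)\rfloor)\ge3/4$. Customers with $c\ge1/2$ thus join such a queue at a rate of at least $3/8-\delta$. So every first come first served policy loses at least $\nu\delta+(3/8-\delta)/(8\delta)=\Omega(\sqrt\nu)$, while the optimum is again logarithmic.

## 7. Multiserver systems

### 7.1. The multiserver model

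Let there be $s$ servers, each of rate $1/s$. Total capacity is still one, and the mean service time is $s$. A threshold policy now keeps $\min(N,s)$ servers busy. Lemma 1 holds unchanged, since it uses only the bound on the total service rate. In addition, $W_i\ge s$ under every policy.

### 7.2. Thresholds in multiserver systems

THEOREM 7. *Suppose that there are $s\ge1$ servers and finitely many types. For every policy, preemptive or not, there is a threshold policy with the same admission probabilities and a randomized nonpreemptive priority order such that*

$$W_i'\le2W_i+s+3\le(3+3/s)\,W_i\qquad\text{for all } i \text{ with } x_i>0.$$

*Proof.* We first realize $q$ by thresholds. Put $x=x(\Theta)$, $\mu_n=\min(n,s)/s$ and $H(u)=\int\min(q,u)\,d\lambda$. Given $\pi_0\ge0$, define $G_{-1}=0$ and

$$G_n=\pi_0+\cdots+\pi_n,\qquad \mu_{n+1}\pi_{n+1}=H(G_n)-H(G_{n-1}). \tag{7.1}$$

The sum $\sum_{n<s}(1-\mu_n)\pi_n$ is continuous in $\pi_0$, vanishes at $\pi_0=0$, and is at least $\pi_0$. Choose $\pi_0$ so that it equals $1-x$.

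Summing (7.1) gives $\sum_n\mu_n\pi_n=H(G_\infty)\le x$. So $G_\infty$ is finite and $G_\infty-H(G_\infty)=1-x$. The convex function $u-H(u)$ vanishes at $0$ and equals $1-x>0$ at $1$. It takes that value nowhere else on $[0,\infty)$, so $G_\infty=1$.

In each state $n$ with $\pi_n>0$, admit type $i$ with probability equal to the fraction of $[G_{n-1},G_n]$ lying below $q_i$. By (7.1), this threshold policy has stationary law $\pi$ and admission probabilities $q$.

Now give $S$ nonpreemptive priority. If $\mathbb P(N\ge s)=0$, nobody waits. Otherwise, observe the customers not in service during the times when $N\ge s$. Completions occur at rate one, and each removes a waiting customer of highest priority, if there is one. The waiting line is empty whenever $N$ leaves or enters this range.

The observed process is therefore the single-server system of Section 5.2, with thresholds $(k_i-s)^+$. Its admission probabilities $q'$ are the original ones conditioned on $N\ge s$, so $q'\le q$. By Theorem 1 and the monotonicity of $f_q$ in $q$, the mean number of waiting customers from $S$ is at most $2f_q(S)+3x(S)$.

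The mean number from $S$ in service is $s\,x(S)$. Thus $L'(S)\le2f_q(S)+(s+3)x(S)$. Lemma 1 and the separation argument of Theorem 2 finish the proof. □

## 8. Further work

We have not determined the best constant in the bound $W_i'\le5W_i$. It lies between two and five, and we conjecture that it is two. The level recursion in Lemma 3 is exact and contains more information than our proof uses. The exactly optimal policy for heterogeneous waiting costs also remains unknown, as does a revenue guarantee for an observable queue when both $V$ and $c$ are private. Finally, our arguments rely on a common exponential service distribution and on serving every admitted customer. Type-dependent service rates, or the removal of waiting customers as in [6], would call for different lower bounds.

## References

[1] P. Afèche, *Incentive-compatible revenue management in queueing systems: optimal strategic delay*, Manufacturing & Service Operations Management **15** (2013), 423–443.

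[2] B. Ata and T.L. Olsen, *Congestion-based leadtime quotation and pricing for revenue maximization with heterogeneous customers*, Queueing Systems **73** (2013), 35–78.

[3] R. Atar and M. Shifrin, *An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic*, Stochastic Systems **4** (2014), 556–603.

[4] K.C. Border, *Implementation of reduced form auctions: a geometric approach*, Econometrica **59** (1991), 1175–1187.

[5] C. Borgs, J.T. Chayes, S. Doroudi, M. Harchol-Balter, and K. Xu, *The optimal admission threshold in observable queues with state dependent pricing*, Probability in the Engineering and Informational Sciences **28** (2014), 101–119.

[6] Y.-K. Che and A.B. Choi, *Optimal auction design for dynamic stochastic environments: Myerson meets Naor*, arXiv:2505.22862.

[7] H. Chen and M.Z. Frank, *State dependent pricing with a queue*, IIE Transactions **33** (2001), 847–860.

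[8] E.G. Coffman and I. Mitrani, *A characterization of waiting time performance realizable by single-server queues*, Operations Research **28** (1980), 810–821.

[9] E.A. Feinberg and F. Yang, *Optimality of trunk reservation for an M/M/k/N queue with several customer types and holding costs*, Probability in the Engineering and Informational Sciences **25** (2011), 537–560.

[10] E. Kim and M.P. Van Oyen, *Beyond the cμ rule: dynamic scheduling of a two-class loss queue*, Mathematical Methods of Operations Research **48** (1998), 17–36.

[11] J. Kim and R.S. Randhawa, *The value of dynamic pricing in large queueing systems*, Operations Research **66** (2018), 409–425.

[12] H. Mendelson and S. Whang, *Optimal incentive-compatible priority pricing for the M/M/1 queue*, Operations Research **38** (1990), 870–883.

[13] B.L. Miller, *A queueing reward system with several customer classes*, Management Science **16** (1969), 234–245.

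[14] R.B. Myerson, *Optimal auction design*, Mathematics of Operations Research **6** (1981), 58–73.

[15] P. Naor, *The regulation of queue size by levying tolls*, Econometrica **37** (1969), 15–24.

[16] E. Plambeck, S. Kumar, and J.M. Harrison, *A multiclass queue in heavy traffic with throughput time constraints: asymptotically optimal dynamic controls*, Queueing Systems **39** (2001), 23–54.

[17] T. Qu and S.M. Varma, *Efficiency-reward trade-off in queues with dynamic arrivals*, arXiv:2602.00351.

[18] R. Righter, *Expulsion and scheduling control for multiclass queues with heterogeneous servers*, Queueing Systems **34** (2000), 289–300.

[19] R.M. Loynes, *The stability of a queue with non-independent inter-arrival and service times*, Proceedings of the Cambridge Philosophical Society **58** (1962), 497–520.

[20] J.G. Shanthikumar and D.D. Yao, *Multiclass queueing systems: polymatroidal structure and optimal scheduling control*, Operations Research **40** (1992), S293–S299.
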